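# *Kernels and Operators for Which the Duality Theorem Holds for All Data*

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction

For a matrix, the duality theorem of linear programming requires no hypothesis on the data: if one of the two values is finite, the other equals it. This fails for the programs in paired spaces of K. S. Kretschmer [7] and for the potential-theoretic program of M. Ohtsuka [8]. M. Yamasaki [16] gave a series of sufficient conditions, some on the kernel and some on the data. We ask exactly which kernels behave as matrices do and need no condition on the data.

Related questions have been studied in finite dimensions. Shapiro and Nemirovski [12] showed that only polyhedral cones give the duality theorem for all linear constraints. Schurr, Tits and O'Leary [11] characterized a stronger property, which forbids the two programs to be inconsistent together and therefore fails even for some matrices. Pataki [9] and Tunçel and Wolkowicz [15] connected closedness of linear images and duality gaps with strict complementarity of the homogeneous programs. In infinite dimensions, Khanh, Khoa and Mo [6] characterized duality with attainment, for a fixed objective and all right-hand sides, by a closedness condition involving that objective. Dimou [2] derived duality from the minimax theorem, except in a case where the associated game has value zero. For matrices that case is settled by Tucker's theorem [14]; see Adler [1] and von Stengel [13].

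We shall show that a suitable form of Tucker's theorem is both necessary and sufficient. In §3 we treat weak\*-to-weak continuous operators from the dual of a Banach lattice into a Banach lattice. For these, the duality theorem holds for all data if and only if the two Farkas lemmas hold, and if and only if the operator has a strictly complementary band decomposition, defined in §2. In §4 we deduce a classification of continuous kernels on compact spaces, the data being continuous. On connected spaces, either the value of the game is non-zero, or the kernel has finite rank and is balanced in a sense explained there. In §5 we show that, on connected spaces, requiring optimal measures as well leaves only the positive kernels, the negative kernels and zero. In §6 we turn to Problem II′, which was left open in [16], Remark 8. When the admissible measures form a non-empty compact set, we determine the constraints under which it is solvable for all continuous kernels and external fields.

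Throughout, an infinite gap between a finite value and the other value counts as a failure of duality, as it does in [16], Propositions 8 and 8\*. We do not classify the kernels that are merely free of finite gaps, nor the lower semicontinuous kernels.

## § 2. Preliminaries

Let $Y$ and $Z$ be real Banach lattices, with duals $X=Y^*$ and $W=Z^*$. Positive cones are written $X_+$, $Z_+$ and so on. Let $A$ be a linear transformation from $X$ into $Z$ which is $w(X,Y)$–$w(Z,W)$ continuous. It has a dual transformation $A^*$ from $W$ into $Y$, continuous in the same sense, with $\langle Ax,w\rangle=\langle x,A^*w\rangle$. Both map closed balls onto weakly compact sets, and so both are bounded.

For data $f\in Z$ and $g\in Y$, the program and the dual program have the values

$$M=\inf\{\langle x,g\rangle;\ x\in X_+,\ Ax\geqq f\},\qquad M^*=\sup\{\langle f,w\rangle;\ w\in W_+,\ A^*w\leqq g\}.$$

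A program is *consistent* if its constraints can be satisfied. We put $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$, so that always $M^*\leqq M$. The property to be studied is

(D) *For all $f\in Z$ and $g\in Y$, if one of $M$ and $M^*$ is finite, then $M=M^*$.*

Equivalently, $M=M^*$ unless both programs are inconsistent. Replacing $(A,f,g)$ by $(-A^*,-g,-f)$ interchanges the two programs, and we refer to this as *symmetry*.

Set

$$K=A(X_+)-Z_+,\qquad K'=A^*(W_+)+Y_+,$$

$$S=\{x\in X_+;\ Ax\geqq0\},\qquad T=\{w\in W_+;\ A^*w\leqq0\}.$$

The program is consistent exactly when $f\in K$, and the dual program exactly when $g\in K'$. The polar cone of $K$ is $T$. Hence the norm closure of $K$ is

$$\overline K=\{z\in Z;\ \langle z,w\rangle\leqq0\ \text{ for all } w\in T\}.\tag{1}$$

Thus the closedness of $K$ is the Farkas lemma for $A$, and that of $K'$ is the Farkas lemma for $-A^*$.

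A *band decomposition* $Z=Z_0\oplus Z_1$ expresses $Z$ as the sum of two mutually disjoint ideals, either of which may be $\{0\}$. The projections $\pi_0,\pi_1$ are positive and continuous. Let $W_0$ be the annihilator of $Z_1$ and $W_1$ that of $Z_0$. Then $W=W_0\oplus W_1$ is again a band decomposition. In the same way $Y=Y_0\oplus Y_1$ gives $X=X_0\oplus X_1$. We write $X_0^+=X_0\cap X_+$ and $W_0^+=W_0\cap W_+$. Define $B:X_0\to Z_0$ by $Bx=\pi_0Ax$. Its dual transformation $B^*$ sends $w\in W_0$ to the $Y_0$-component of $A^*w$.

We call a pair of band decompositions of $Y$ and $Z$ a *Tucker decomposition* for $A$ if the following conditions hold.

(T. 1) *For every $z\in Z_1$ there is $x\in X_0^+$ with $Ax\in Z_1$ and $Ax\geqq z$.*

(T. 2) *For every $y\in Y_1$ there is $w\in W_0^+$ with $A^*w\in Y_1$ and $A^*w\leqq y$.*

(T. 3) *$B(X_0^+)$ and $B^*(W_0^+)$ are closed linear subspaces.*

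This notion is invariant under symmetry. By (T. 3), $B(X_0^+)=B(X_0)$ and $B^*(W_0^+)=B^*(W_0)$. For a matrix, Tucker's theorem provides $x\in S$ and $w\in T$ such that all components of $x-A^*w$ and of $Ax+w$ are positive. The supports of $x$ and $w$ then give a Tucker decomposition.

We need two lemmas. Part (a) of the first is a form of the open mapping theorem for convex processes (cf. [10]), and the second goes back to Duffin [3] and Kretschmer [7].

LEMMA 1. *Let $P$ be a $w(X,Y)$-closed convex cone in $X$, let $Q$ be $Z_+$ or $\{0\}$, and let $L$ be a closed linear subspace of $Z$ contained in $A(P)-Q$.*

(a) *There is a constant $c$ such that every $z\in L$ admits $x\in P$ with $Ax-z\in Q$ and $\|x\|\leqq c\|z\|$.*

(b) *If $Q=Z_+$ and $I$ is a norm bounded, upward directed subset of $L$, then there is $x\in P$ with $Ax\geqq z$ for all $z\in I$.*

PROOF. Put $P_n=\{x\in P;\ \|x\|\leqq n\}$ and $L_n=L\cap(A(P_n)-Q)$. Since $A(P_n)$ is weakly compact, $L_n$ is closed. By Baire's theorem some $L_n$ contains a ball of $L$, say with centre $z_1$. Choose $m$ with $-z_1\in L_m$. Then $L_{n+m}$ contains a ball about $0$, and (a) follows by homogeneity.

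For (b), take $n\geqq c\sup_{z\in I}\|z\|$. The sets $\{x\in P_n;\ Ax\geqq z\}$, $z\in I$, are non-empty and $w(X,Y)$-compact, and they decrease as $z$ increases. Hence they have a common point.

LEMMA 2. *If $M^*$ is finite, there are $x_n\in X_+$ and $e_n\in Z$ such that*

$$Ax_n\geqq f-e_n,\qquad \|e_n\|\to0,\qquad \limsup_{n\to\infty}\langle x_n,g\rangle\leqq M^*.\tag{2}$$

PROOF. It is enough to show that $(f,M^*)$ lies in the norm closure of the convex cone

$$\{(Ax-z,\ \langle x,g\rangle+r);\ x\in X_+,\ z\in Z_+,\ r\geqq0\}.$$

Otherwise there is $(w,s)\in W\times R$ with

$$\langle Ax-z,w\rangle-s(\langle x,g\rangle+r)\leqq0<\langle f,w\rangle-sM^*$$

for all such $x,z,r$. Then $w\geqq0$, $s\geqq0$ and $A^*w\leqq sg$. If $s>0$, then $w/s$ is feasible for the dual program and gives a value above $M^*$. If $s=0$, adding multiples of $w$ to a feasible element shows that $M^*=\infty$. Both are impossible.

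## § 3. Duality theorem for all data

Our main result is

THEOREM 1. *Let $Y$ and $Z$ be Banach lattices, and let $A:Y^*\to Z$ be linear and weak\*-to-weak continuous. The following are equivalent.*

(a) *$A$ has property* (D).

(b) *$K$ and $K'$ are closed.*

(c) *$A$ has a Tucker decomposition.*

PROOF. (a) ⇒ (b). Take $f\in\overline K$ and $g=0$. Then $M^*=0$ by (1). Hence $M=0$, and $f\in K$. By symmetry $K'$ is closed too.

(b) ⇒ (c). Consider the closed ideals

$$Z_1=\{z;\ \langle|z|,w\rangle=0\text{ for all }w\in T\},\qquad Y_1=\{y;\ \langle x,|y|\rangle=0\text{ for all }x\in S\}.$$

For $x\in S$ and $w\in T$ we have $0\leqq\langle Ax,w\rangle=\langle x,A^*w\rangle\leqq0$. Therefore

$$A(S)\subset Z_1,\qquad A^*(T)\subset Y_1.\tag{3}$$

Moreover $Z_1\subset K$, by (1) and the closedness of $K$.

Let $Z_0$ be the ideal of all elements disjoint from $Z_1$. We show that $Z=Z_0\oplus Z_1$. Given $z\in Z_+$, the set $I=\{z'\in Z_1;\ 0\leqq z'\leqq z\}$ is bounded and upward directed. By Lemma 1 (b), there is $x\in X_+$ such that $Ax$ majorizes $I$. Since $0\in I$, we have $x\in S$, and so $Ax\in Z_1$. Consequently $\bar z=z\wedge Ax$ is the largest element of $I$. For any $v\geqq0$ in $Z_1$, the element $\bar z+(z-\bar z)\wedge v$ belongs to $I$, whence $(z-\bar z)\wedge v=0$. Thus $z-\bar z\in Z_0$, as required.

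By symmetry we obtain a band decomposition $Y=Y_0\oplus Y_1$. The definitions give $S\subset X_0^+$ and $T\subset W_0^+$.

If $z\in Z_1$, then $|z|\in K$, so that $Ax\geqq|z|$ for some $x\in S$. With (3) this proves (T. 1). By symmetry,

$$\text{for every } y\in Y_1 \text{ there is } w\in T \text{ with } A^*w\leqq-|y|,\tag{4}$$

and (T. 2) holds.

To prove (T. 3), consider the closed subspace

$$L=\{z\in Z_0;\ \langle z,w\rangle=0\text{ for all }w\in T\}.$$

For $x\in X_0$ and $w\in T$, (3) gives $\langle Bx,w\rangle=\langle x,A^*w\rangle=0$. Hence $B(X_0)\subset L$. Conversely let $z\in L$. By (1) there is $x\in X_+$ with $Ax\geqq z$, and for all $w\in T$

$$0\leqq\langle Ax-z,w\rangle=\langle x,A^*w\rangle\leqq0.$$

It follows that $Ax-z\in Z_1$. It also follows, by (4), that $\langle x,|y|\rangle=0$ for all $y\in Y_1$. Thus $x\in X_0^+$ and $Bx=z$. We have shown that $B(X_0^+)=L$, and the other half of (T. 3) follows by symmetry.

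(c) ⇒ (a). By symmetry it suffices to prove $M\leqq M^*$ when $M^*$ is finite. Put $V=B(X_0^+)$. Apply Lemma 1 (a) first to $\pi_0A$, with $P=X_0^+$, $Q=\{0\}$ and $L=V$. Apply it next to $A$, with $P=\{x\in X_0^+;\ Ax\in Z_1\}$, $Q=Z_+$ and $L=Z_1$. We get a constant $c$ with these properties:

(α) every $p\in V$ equals $Ba$ for some $a\in X_0^+$ with $\|a\|\leqq c\|p\|$;

(β) every $z\in Z_1$ admits $b\in X_0^+$ with $Ab\in Z_1$, $Ab\geqq z$ and $\|b\|\leqq c\|z\|$.

Take $x_n$ and $e_n$ as in (2), and write $x_n=x_n^0+x_n^1$ with $0\leqq x_n^i\in X_i$. The sequence $\{x_n\}$ may be unbounded. We shall make it feasible at a cost which tends to zero.

First we show that $\{x_n^1\}$ and $p_n=Bx_n^0$ are bounded. Given $y\in Y_1$, choose by (T. 2) an element $w\geqq0$ with $A^*w\leqq-|y|$. Then

$$|\langle x_n^1,y\rangle|\leqq\langle x_n,|y|\rangle\leqq-\langle Ax_n,w\rangle\leqq\langle e_n-f,w\rangle .$$

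As $x_n^1$ vanishes on $Y_0$, the uniform boundedness principle shows that $\{x_n^1\}$ is bounded. Therefore $q_n=\pi_0(f-e_n-Ax_n^1)$ is bounded, and $p_n\geqq q_n$. Given $w\in W_0$, choose by (T. 3) an element $w'\in W_0^+$ with $B^*w'=B^*w$. Then

$$\langle p_n,w\rangle=\langle p_n,w'\rangle\geqq\langle q_n,w'\rangle$$

is bounded below. The same holds for $-w$. Hence $\{p_n\}$ is weakly bounded, and so it is bounded.

Secondly we arrange convergence. By (α), $p_n=Bs_n$ for a bounded sequence $s_n\in X_0^+$. Let $(s,x^1)$ be a weak\* cluster point of $(s_n,x_n^1)$, and put $p=Bs\in V$. Then $x^1\geqq0$, and $(p,Ax^1,\langle x^1,g\rangle)$ is a weak cluster point in $Z\times Z\times R$ of the sequence $(p_n,Ax_n^1,\langle x_n^1,g\rangle)$. By Mazur's theorem it lies within $1/n$ of a convex combination of terms with index at least $n$. Replace $x_n$ and $e_n$ by the corresponding convex combinations. This preserves (2), and now, in norm,

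$$p_n\to p,\qquad Ax_n^1\to Ax^1,\qquad\langle x_n^1,g\rangle\to\langle x^1,g\rangle .$$

Finally we correct the two components in turn. By (α) there are $a_n\in X_0^+$ with $Ba_n=p-p_n$ and $\|a_n\|\to0$. Put $x_n'=x_n^0+a_n+x^1\geqq0$. Then $d_n=Ax_n'-Ax_n\to0$ and $\langle x_n'-x_n,g\rangle\to0$. For every $n$,

$$\pi_0Ax_n'=p+\pi_0Ax^1=\lim_{m\to\infty}\pi_0Ax_m\geqq\pi_0f,\qquad \pi_1Ax_n'\geqq\pi_1f-\pi_1(e_n-d_n).$$

By (β) there are $b_n\in X_0^+$ with $Ab_n\in Z_1$, $Ab_n\geqq\pi_1(e_n-d_n)$ and $\|b_n\|\to0$. Then $A(x_n'+b_n)\geqq f$. Consequently

$$M\leqq\limsup_{n\to\infty}\langle x_n'+b_n,g\rangle\leqq M^*,$$

and the theorem is proved.

The last correction, by solutions of the homogeneous system, is the counterpart of the one used for matrices in [1].

COROLLARY 1. *Let $A$ be as in Theorem 1. If $-\infty<M^*<M<\infty$ for some data, then there are data for which one value is $0$ and the other program is inconsistent.*

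PROOF. One of $K$ and $K'$ is not closed. Take $f\in\overline K\setminus K$ and $g=0$, or the symmetric choice.

The implication (b) ⇒ (a) fails for general cones, even in finite dimensions. This is shown by a variant of a familiar example of Duffin.

EXAMPLE 1. Let

$$P=\{x\in R^4;\ x\geqq0,\ x_4+\sqrt{x_1x_2}\geqq x_3\},$$

and minimize $g\cdot x$ over $x\in P$ subject to $x_1=f_1$ and $x_3=f_2$. The program is consistent exactly when $f\geqq0$. The dual program is consistent exactly when $g_2\geqq0$ and $g_4\geqq0$, because $P$ lies in the positive orthant and contains the second and fourth unit vectors. Both sets of data are closed. Now take $f=(0,1)$ and $g=(0,0,0,1)$. Then $M=1$. A dual feasible $w$ satisfies $w_1x_1+w_2x_3\leqq x_4$ on $P$. The points $(\varepsilon,1/\varepsilon,1,0)\in P$ give $w_2\leqq0$, so that $M^*=0$.

## § 4. Continuous kernels

From now on $E$ and $F$ are non-empty compact Hausdorff spaces and $\Phi$ is a real-valued continuous function on $E\times F$. We write $M(E)$ for the Radon measures on $E$ and $M^+(E)$ for the non-negative ones. We set

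$$\Phi(\nu,v)=\int\Phi(u,v)\,d\nu(u),\qquad\Phi(u,\mu)=\int\Phi(u,v)\,d\mu(v).$$

Taking $Y=C(E)$, $Z=C(F)$ and $A\nu=\Phi(\nu,\cdot)$, we obtain the programs of [8] and [16], §7:

$$M=\inf\Big\{\int g\,d\nu;\ \nu\in M^+(E),\ \Phi(\nu,\cdot)\geqq f\Big\},\qquad M^*=\sup\Big\{\int f\,d\mu;\ \mu\in M^+(F),\ \Phi(\cdot,\mu)\leqq g\Big\}.$$

We say that $\Phi$ has property (D) if $A$ has it. The map $u\mapsto\Phi(u,\cdot)$ is continuous from $E$ into $C(F)$, and $A$ is a compact operator.

Let $E_0\subset E$ and $F_0\subset F$ be closed. We call $\Phi$ *balanced* on $E_0\times F_0$ in either of two cases. The first is that $\Phi$ vanishes on this set, which may be empty. The second is that, for some $r\geqq1$,

$$\Phi(u,v)=\sum_{i=1}^ra_i(u)b_i(v)\qquad\text{on }E_0\times F_0,$$

where $a:E_0\to R^r$ and $b:F_0\to R^r$ are continuous and the origin is interior to the convex hulls of both $a(E_0)$ and $b(F_0)$. The condition on $a$ means that $\{\int a\,d\nu;\ \nu\in M^+(E_0)\}=R^r$, since these integrals form the convex cone generated by $a(E_0)$.

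THEOREM 2. *A continuous kernel $\Phi$ has property* (D) *if and only if there are open and closed sets $E_0\subset E$ and $F_0\subset F$, possibly empty, such that*

(i) *for some $\nu\in M^+(E_0)$, $\Phi(\nu,\cdot)=0$ on $F_0$ and $\Phi(\nu,\cdot)>0$ on $F\setminus F_0$,*

(ii) *for some $\mu\in M^+(F_0)$, $\Phi(\cdot,\mu)=0$ on $E_0$ and $\Phi(\cdot,\mu)<0$ on $E\setminus E_0$,*

(iii) *$\Phi$ is balanced on $E_0\times F_0$.*

PROOF. In a band decomposition of $C(F)$, the two components of the constant $1$ are disjoint, so they are characteristic functions. Hence band decompositions correspond to open and closed sets $F_0$, with $Z_0$ consisting of the functions which vanish off $F_0$. The same holds for $E$. By compactness of $F\setminus F_0$ and $E\setminus E_0$, conditions (T. 1) and (T. 2) are equivalent to (i) and (ii). Clearly (iii) implies (T. 3). In view of Theorem 1, it remains to derive (iii) from (T. 3).

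By Lemma 1 (a), the unit ball of $V=B(M^+(E_0))$ lies in the image of a bounded set under the compact operator $B$. Hence $r=\dim V$ is finite. If $r=0$, then $\Phi$ vanishes on $E_0\times F_0$. Otherwise let $b_1,\dots,b_r$ be a basis of $V$, and let $a(u)$ be the coordinate vector of $\Phi(u,\cdot)|_{F_0}$ for $u\in E_0$. The integrals $\int a\,d\nu$, $\nu\in M^+(E_0)$, fill $R^r$. In particular the $a_i$ are linearly independent. The second half of (T. 3) therefore says that the integrals $\int b\,d\mu$, $\mu\in M^+(F_0)$, form a linear subspace of $R^r$. This subspace is all of $R^r$, because the $b_i$ are linearly independent. Thus (iii) holds.

Denote the value of the game $\Phi$ by

$$\operatorname{val}\Phi=\max_\nu\min_v\Phi(\nu,v)=\min_\mu\max_u\Phi(u,\mu),$$

where $\nu$ and $\mu$ run over the probability measures.

COROLLARY 2. *Let $E$ and $F$ be connected. A continuous kernel $\Phi$ has property* (D) *if and only if $\operatorname{val}\Phi\neq0$ or $\Phi$ is balanced on $E\times F$.*

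PROOF. For $(E_0,F_0)=(E,\emptyset)$, $(\emptyset,F)$ and $(E,F)$, the conditions of Theorem 2 say respectively that $\operatorname{val}\Phi>0$, that $\operatorname{val}\Phi<0$, and that $\Phi$ is balanced. The pair $(\emptyset,\emptyset)$ violates (i).

Consequently, if $\Phi$ has infinite rank and the spaces are connected, then $\Phi-c$ fails to have (D) for exactly one constant $c$. For $|u-v|$ on $[0,1]\times[0,1]$ this constant is $1/2$.

EXAMPLE 2. One Farkas lemma alone does not exclude a finite gap. Let $E=[0,1]$, $F=\{1,2\}$ and $\Phi(u,v)=-u^v$. Then $K$ is the closed negative quadrant. Take $f=(-1,0)$ and $g(u)=-u$. Every feasible $\nu$ is carried by $\{0\}$, so $M=0$. The dual constraint is equivalent to $\mu(\{1\})\geqq1$, so $M^*=-1$.

REMARK 1. Finite rank comes from the joint continuity of $\Phi$. In the setting of Theorem 1, property (α) shows that the unit ball of $V$ is weakly compact, so that $V$ is reflexive. Every reflexive space $V$ occurs, already for a separately continuous kernel. Let $E$ and $F$ be the unit balls of $V$ and $V^*$ in their weak topologies, and let $\Phi(u,v)=\langle u,v\rangle$. Then $A$ and $A^*$ are the barycentre maps. They carry the non-negative measures onto the closed subspaces $V\subset C(F)$ and $V^*\subset C(E)$. Thus $Y_1=\{0\}$, $Z_1=\{0\}$ is a Tucker decomposition, and (D) holds.

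## § 5. Existence of optimal measures

For a matrix, both values are attained when both programs are consistent. On connected spaces very few kernels share this property.

LEMMA 3. *Assume that $M$ is attained for all continuous data for which both programs are consistent. Let $u_1,\dots,u_k\in E$ and $f\in C(F)$. Suppose that every neighborhood of $\{u_1,\dots,u_k\}$ carries a measure $\nu\geqq0$ with $\Phi(\nu,\cdot)\geqq f$. Then $\{u_1,\dots,u_k\}$ itself carries such a measure.*

PROOF. Put $h(u)=\min_i\|\Phi(u,\cdot)-\Phi(u_i,\cdot)\|$. For $t>0$ let $m(t)$ be the infimum of the total masses of the feasible measures carried by $\{h\leqq t\}$. The function $m$ is finite and non-increasing. Hence

$$\gamma(t)=\int_0^t\frac{ds}{1+m(s)}$$

is continuous and strictly increasing, and $\gamma(t)\leqq t/(1+m(t))$. Take $g=\gamma\circ h\geqq0$. Both programs are consistent, and $0\leqq M\leqq\gamma(t)m(t)\leqq t$ for all $t>0$. Thus $M=0$, and an optimal measure is carried by $\{h=0\}$. On this set $\Phi(u,\cdot)$ coincides with one of the $\Phi(u_i,\cdot)$. The mass can therefore be moved to the points $u_i$ without changing the potential.

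THEOREM 3. *Let $E$ and $F$ be connected and $\Phi$ continuous. The following are equivalent.*

(a) *$\Phi$ has property* (D), *and both values are attained for all continuous data for which both programs are consistent.*

(b) *$\Phi>0$ on $E\times F$, or $\Phi<0$ on $E\times F$, or $\Phi\equiv0$.*

PROOF. Assume (a). We go through the cases of Corollary 2.

Let $\operatorname{val}\Phi>0$. By uniform approximation, some non-negative measure carried by finitely many points, say $k$, has a strictly positive potential. Let $U\subset E^k$ be the set of $k$-tuples which carry such a measure. It is non-empty and open, and it is closed by Lemma 3 with $f=1$. Since $E^k$ is connected, $U=E^k$. The tuples $(u,\dots,u)$ now give $\Phi>0$. By symmetry, $\operatorname{val}\Phi<0$ implies $\Phi<0$.

Let $\Phi=\sum_{i=1}^ra_ib_i$ be balanced with $r\geqq1$. Let $U$ be the set of $k$-tuples for which $a(u_1),\dots,a(u_k)$ generate $R^r$ as a convex cone. It is open, and it is non-empty for a suitable $k$. Take a tuple in its closure and $\xi\in R^r$. Lemma 3 with $f=\xi\cdot b$ gives a measure $\nu\geqq0$ on this tuple such that

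$$\Big(\int a\,d\nu-\xi\Big)\cdot b\geqq0\quad\text{on }F.$$

As the origin is interior to the convex hull of $b(F)$, this forces $\int a\,d\nu=\xi$. So $U$ is closed, and $U=E^k$. This is absurd for a tuple $(u,\dots,u)$. The only balanced kernel left is $\Phi\equiv0$.

Conversely assume (b). Property (D) holds by Corollary 2. Let both programs be consistent. If $\Phi\equiv0$, the zero measures are optimal. Let $\Phi>0$. The feasible set of the dual program is vaguely compact, so $M^*$ is attained. Moreover $g\geqq0$. If $g$ vanishes at some point, a large point mass there attains $M$. Otherwise the feasible measures with $\int g\,d\nu\leqq M+1$ form a vaguely compact set, and again $M$ is attained. The case $\Phi<0$ is symmetric.

## § 6. An existence problem in potential theory

In this section we use the notation of [16], §11, so that $f\in C(E)$ and $g\in C(F)$. Let $G$ be a continuous function on $E\times E$, not necessarily symmetric, and let $S\mu$ denote the support of $\mu$. Put

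$$\mathscr F=\{\mu\in M^+(E);\ \Phi(\mu,\cdot)=g\text{ on }F\}.$$

Problem II′ asks for $\mu\in\mathscr F$ and a signed measure $\nu\in M(F)$ such that

$$G(\cdot,\mu)+\Phi(\cdot,\nu)\geqq f\quad\text{on }E,\qquad\text{with equality on }S\mu.\tag{5}$$

In [16], Theorem 17, it was solved for finitely many positive constraints on mutually disjoint sets. We shall see that a general existence theorem is possible only when the constraints reduce to finitely many on the set where the admissible measures live. Let $E_g$ be the closure of the union of the sets $S\mu$, $\mu\in\mathscr F$.

THEOREM 4. *Let $\Phi$ and $g$ be continuous, and assume that $\mathscr F$ is non-empty and vaguely compact. The following are equivalent.*

(a) *Problem II′ is solvable for every continuous $G$ and every continuous $f$.*

(b) *For one continuous, symmetric, positive semidefinite kernel $G$ (for instance $G=0$), it is solvable for every continuous $f$.*

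(c) *$\Phi$ has finite rank on $E_g\times F$, and there is $\nu_1\in M(F)$ with $\Phi(\cdot,\nu_1)=0$ on $E_g$ and $\Phi(\cdot,\nu_1)\geqq1$ on $E\setminus E_g$.*

*In this case $E_g$ is open as well as closed.*

PROOF. Obviously (a) implies (b). We shall repeatedly use the identity $\int\Phi(\cdot,\nu)\,d\lambda=\int g\,d\nu$ for $\lambda\in\mathscr F$.

(b) ⇒ (c). Set

$$L=\Big\{h\in C(E);\ \int h\,d\lambda=0\text{ for all }\lambda\in\mathscr F\Big\},\qquad P=\Big\{\nu\in M(F);\ \int g\,d\nu=0\Big\}.$$

Fix $\mu_0\in\mathscr F$. Given $h\in L$, let $(\mu,\nu)$ solve (5) for $f=h+G(\cdot,\mu_0)$, and put $\sigma=\mu_0-\mu$. The function $s=\Phi(\cdot,\nu)-h-G(\cdot,\sigma)$ is non-negative and vanishes on $S\mu$. Hence

$$0\leqq\int s\,d\sigma=-\iint G\,d\sigma\,d\sigma .$$

Since $G$ is positive semidefinite, Schwarz's inequality gives $G(\cdot,\sigma)=0$. Thus $\Phi(\cdot,\nu)\geqq h$ and $\int g\,d\nu=\int h\,d\mu=0$. So Lemma 1 applies to the operator $\nu\mapsto\Phi(\cdot,\nu)$, with this $P$ and $L$, and with $Q$ the positive cone of $C(E)$.

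Observe that if $\nu\in P$, $h\in L$ and $\Phi(\cdot,\nu)\geqq h$, then

$$\Phi(\cdot,\nu)=h\quad\text{on }E_g,\tag{6}$$

because the difference has integral zero for every $\lambda\in\mathscr F$.

Apply Lemma 1 (b) to the continuous functions $h$ with $0\leqq h\leqq1$ which vanish on $E_g$. We obtain $\nu_1\in P$ whose potential majorizes all of them. This potential vanishes on $E_g$ by (6), and it is at least $1$ off $E_g$ by Urysohn's lemma. In particular $E_g$ is open.

Let $L_0$ be the space of functions in $L$ which vanish off $E_g$, regarded as a closed subspace of $C(E_g)$. By Lemma 1 (a) and (6), its unit ball consists of restrictions of potentials $\Phi(\cdot,\nu)$ with $\|\nu\|\leqq c$. These form a relatively compact set, so $L_0$ is finite-dimensional. The restriction of $\Phi(\cdot,\nu)$ to $E_g$ belongs to $L_0$ for every $\nu\in P$, and $P$ has codimension at most one in $M(F)$. Hence $\Phi$ has finite rank on $E_g\times F$.

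(c) ⇒ (a). If $E_g$ is empty, $\mu=0$ and a large multiple of $\nu_1$ solve the problem. Assume that $E_g\neq\emptyset$.

We begin with the fixed point argument of [16], Theorem 16. The function $\int(f-G(\cdot,\mu))\,d\lambda$ is continuous on $\mathscr F\times\mathscr F$ and affine in $\lambda$. Assign to each $\mu$ the set of $\lambda$ which maximize it. This mapping of the compact convex set $\mathscr F$ has a closed graph and non-empty convex values, so it has a fixed point $\mu$ by the theorem of Fan [4] and Glicksberg [5]. With $h=f-G(\cdot,\mu)$ we have

$$\int h\,d\lambda\leqq\int h\,d\mu\qquad\text{for all }\lambda\in\mathscr F.\tag{7}$$

Let $V\subset C(E_g)$ be the finite-dimensional space of restrictions of the potentials $\Phi(\cdot,\nu)$, $\nu\in M(F)$. It contains a strictly positive function. Otherwise a separation theorem would give a non-zero $\lambda\in M^+(E_g)$ with $\Phi(\lambda,\cdot)=0$, and $\mathscr F$ would contain the ray $\mu+t\lambda$, $t\geqq0$. Therefore

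$$\rho(k)=\inf\Big\{\int p\,d\mu;\ p\in V,\ p\geqq k\text{ on }E_g\Big\}$$

is a finite sublinear functional on $C(E_g)$, with $\rho(k)\geqq\int k\,d\mu$. By the Hahn–Banach theorem there is a linear functional $\lambda\leqq\rho$ with $\lambda(h)=\rho(h)$. It is positive, since $\rho(k)\leqq0$ for $k\leqq0$, and it agrees with $\mu$ on $V$. So $\lambda\in\mathscr F$, and (7) yields $\rho(h)=\int h\,d\mu$.

A minimizing sequence $\{p_n\}$ for $\rho(h)$ is bounded. Otherwise a subsequence of $p_n/\|p_n\|$ would converge to a non-zero $p\in V$ with $p\geqq0$ and $\int p\,d\mu=0$. This $p$ would have integral zero for every measure in $\mathscr F$, and so would vanish on $E_g$, a contradiction.

Hence the infimum is attained. There is thus $\nu\in M(F)$ with $\Phi(\cdot,\nu)\geqq h$ on $E_g$ and $\int(\Phi(\cdot,\nu)-h)\,d\mu=0$. For large $t$, the measures $\mu$ and $\nu+t\nu_1$ satisfy (5).

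COROLLARY 3. *In addition to the assumptions of Theorem 4, let $E$ be connected and $g\not\equiv0$. Then Problem II′ is solvable for all continuous $G$ and $f$ if and only if $\Phi$ has finite rank and $E_g=E$.*

The positivity of $G$ cannot be dropped from condition (b).

EXAMPLE 3. Let $J=\{0\}\cup\{1/n;\ n\geqq1\}$ and $E=J\times\{0,1\}$. Let $\varphi_*$ be the characteristic function of $J\times\{0\}$. For $a\in C(J)$ define

$$\varphi_a(t,0)=-t^3a(t),\qquad\varphi_a(t,1)=a(t).$$

Let $F$ be the compact subset of $C(E)$ consisting of $\varphi_*$ and of the functions $\varphi_a$, where $a$ is $0$, $1$, or $1/n$ times the characteristic function of $\{1/n\}$. Put $\Phi(u,v)=v(u)$, and let $g$ be $1$ at $\varphi_*$ and $0$ elsewhere. Then $\mathscr F$ consists of the pairs $(\mu_0,t^3\mu_0)$, with $\mu_0$ a probability measure on $J$. So $\mathscr F$ is compact, $E_g=E$, and the rank is infinite.

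Let $G((t,0),(t',0))=-tt'$, and let $G=0$ elsewhere. Given $f\in C(E)$, put $k(t)=f(t,0)+t^3f(t,1)$. Let $\tau$ maximize $k(t)+t^2/2$ on $J$, and put $c=k(\tau)+\tau^2$. Then

$$c-t\tau-k(t)\geqq(t-\tau)^2/2,$$

with equality at $t=\tau$. Let $\mu\in\mathscr F$ correspond to the unit mass $\mu_0$ at $\tau$. Define $a(t)=f(t,1)$ for $t\geqq\delta$ and $a(t)=\|f\|$ for $t<\delta$, where $\delta>0$, and $\delta<\tau$ if $\tau>0$. The function $c\varphi_*+\varphi_a$ is the potential of a finitely supported $\nu$. The difference between the two sides of (5) is $a(t)-f(t,1)\geqq0$ at $(t,1)$. At $(t,0)$ it is

$$c-t\tau-k(t)-t^3\big(a(t)-f(t,1)\big),$$

which is non-negative if $\delta$ is small. The difference vanishes on $S\mu$. Thus, for this $G$, Problem II′ is solvable for every $f$, although (c) fails.

## References

[1] I. Adler: The equivalence of linear programs and zero-sum games, Internat. J. Game Theory, **42** (2013), 165–177.

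[2] N. Dimou: On the equivalence of zero-sum games and conic programs, arXiv:2302.03066.

[3] R. J. Duffin: Infinite programs, Linear inequalities and related systems, Ann. of Math. Studies **38**, Princeton, 1956, 157–170.

[4] K. Fan: Fixed-point and minimax theorems in locally convex topological linear spaces, Proc. Nat. Acad. Sci. U.S.A., **38** (1952), 121–126.

[5] I. L. Glicksberg: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc., **3** (1952), 170–174.

[6] P. D. Khanh, V. V. H. Khoa and T. H. Mo: Algebraic Farkas lemma and strong duality for perturbed conic linear programming, arXiv:2601.10390.

[7] K. S. Kretschmer: Programmes in paired spaces, Canad. J. Math., **13** (1961), 221–238.

[8] M. Ohtsuka: A generalization of duality theorem in the theory of linear programming, J. Sci. Hiroshima Univ. Ser. A-I Math., **30** (1966), 31–39.

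[9] G. Pataki: On the closedness of the linear image of a closed convex cone, Math. Oper. Res., **32** (2007), 395–412.

[10] S. M. Robinson: Normed convex processes, Trans. Amer. Math. Soc., **174** (1972), 127–140.

[11] S. P. Schurr, A. L. Tits and D. P. O'Leary: Universal duality in conic convex optimization, Math. Program., **109** (2007), 69–88.

[12] A. Shapiro and A. Nemirovski: Duality of linear conic problems, preprint, Georgia Institute of Technology.

[13] B. von Stengel: Zero-sum games and linear programming duality, Math. Oper. Res., **49** (2024), 1091–1108.

[14] A. W. Tucker: Dual systems of homogeneous linear relations, Linear inequalities and related systems, Ann. of Math. Studies **38**, Princeton, 1956, 3–18.

[15] L. Tunçel and H. Wolkowicz: Strong duality and minimal representations for cone optimization, Comput. Optim. Appl., **53** (2012), 619–648.

[16] M. Yamasaki: Duality theorems in mathematical programmings and their applications, J. Sci. Hiroshima Univ. Ser. A-I Math., **32** (1968), 331–356.
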